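# Dictionary-Based Robust PCA at the Compressed Sensing Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a rank-$r$ matrix $L\in\mathbb R^{n\times m}$ and a sparse matrix $S\in\mathbb R^{d\times m}$ from $M=L+DS$. The dictionary $D$ is known, and the support and values of $S$ are worst-case. Rambhatla, Li, Ren and Haupt guarantee recovery with at most $m/(2r)$ non-zeros in total. We give an iteration of polynomial-size semidefinite programs which tolerates $k$ non-zeros in every column and $cm$ in every row whenever $r+k\log(ed/k)\le cn$. This holds for a Gaussian dictionary with any number of atoms and a random row space, provided $r\le\sqrt m/\log m$. Recovery is stable under arbitrary noise, and both sparsity bounds are optimal for stable recovery up to constants. The result follows from a deterministic theorem for arbitrary dictionaries. Its only requirement on the column space of $L$ is that $\ell_1$ minimization would succeed, with a margin, if that space were known.

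**Index Terms.** Low-rank, overcomplete dictionary, robust PCA, compressed sensing, semidefinite programming.

## I. Introduction

Many datasets consist of a low-dimensional background on which a few known signatures are superimposed. Hyperspectral images and network traffic measurements are two examples. A model for such data is
$$M=L+DS+N,\tag{1}$$
where $L\in\mathbb R^{n\times m}$ has rank $r\ge1$, the dictionary $D\in\mathbb R^{n\times d}$ is known, $S$ is sparse, and $N$ is noise. The dictionary is *thin* if $d\le n$ and *fat* otherwise.

In the *entry-wise* case, $S$ belongs to the set $\mathcal S_{k,\rho}$ of $d\times m$ matrices with at most $k$ non-zeros per column and $\rho$ per row, where $1\le k\le d$ and $1\le\rho\le m$. In the *column-wise* case, $S$ has $s_c$ non-zero columns.

If $L$ were known, the entry-wise case would be compressed sensing, which tolerates $k\asymp n/\log(ed/n)$ for a fat Gaussian dictionary. We show that the same order is achievable when $L$ is unknown, even if its rank is proportional to $n$ and $S$ is chosen by an adversary who sees $L$ and $D$.

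### A. Background

For $D=I$, model (1) is robust PCA [2], [3]. A constant fraction of errors can be corrected when their support is random [2]. For worst-case supports, the guarantees of [4], [5] allow a fraction $O(1/r)$ of each row and column. Subspace tracking [6] allows a constant fraction of each row under additional assumptions, but keeps the column fraction $O(1/r)$.

For general dictionaries, earlier work analyzes the program
$$\min_{L',S'}\ \|L'\|_*+\lambda\|S'\|_1\quad\text{s.t.}\quad M=L'+DS'.\tag{2}$$
Its guarantees use the incoherence parameters $\gamma_U,\gamma_V$ of Section II-D, which are at best of order $r/n$ and $r/m$ for a Gaussian dictionary.

- Mardani, Mateos and Giannakis [7] require $\max(k,\rho)$ to be below both $1/\gamma_U$ and the inverse coherence of $D$.
- Rambhatla, Li, Ren and Haupt [1, Theorem 1] treat thin and fat dictionaries together. They allow $s_e\le m/(2r)$ non-zeros in total. Their Theorem 3 treats the column-wise case, which is related to robust subspace recovery [9], [10].
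- Chen and Wang [8] use a restricted infinity norm property. For Gaussian dictionaries their explicit conditions include $k\lesssim\sqrt{n/\log d}$ and $\max(k,\rho)\|D\|(\sqrt{\gamma_U}+\sqrt{\gamma_V})\lesssim1$.

We borrow several ideas. Sparse recovery after projecting away the column space is the basis of [6]. Representing data through its own columns is the idea of low-rank representation [11], and contraction with hard thresholding appears in [5].

Sum-of-squares certificates that a subspace is far from sparse vectors were developed in [12], used for robust estimation in [13], and sharpened in [14]. Our Lemma 9 is a certificate of this kind. We prove it because we need it for a specific cone, using a rearrangement of indices familiar from [15].

### B. Our Contributions

**Optimal sparsity for every dictionary size.** Theorem 2 makes rank and sparsity trade off additively, through $r+k\log(ed/k)\le cn$. For a fat Gaussian dictionary and a random row space with $r\le\sqrt m/\log m$, the admissible total number of non-zeros rises from $m/(2r)$ to order
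$$\frac{nm}{\log(ed/n)}.$$
This covers $r\asymp n$ when $m\gtrsim n^2\log^2n$. Proposition 4 shows that the bounds on $k$ and $\rho$ are optimal, and that (2) cannot attain them for large $r$.

**A deterministic reduction to a known column space.** Theorem 1 applies to any dictionary. It needs no restricted isometry property and no condition on the singular values of $L$. The algorithm searches for $S$ together with a separate dual certificate for each column.

**A matrix inequality for overcomplete dictionaries.** The direct way to apply Theorem 1 loses a factor $\|D\|\asymp\sqrt{d/n}$, which is unbounded. Lemma 8 removes this loss completely. It combines Gaussian comparison with the Araki–Yamagami inequality [16]; see [17] for a related use of these tools on a different problem.

**Column-wise case.** Theorem 5 recovers the column space with no assumption on $D$. It also covers the instances of both theorems of [1], with no loss in constants.

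Section II sets up the problem, Section III states the results, and Section IV proves the theorems. Section V discusses limitations. Intermediate results are proved in the appendix.

*Notation.* The $j$-th column of $X$ is $X_j$, and $e_i$ is a standard basis vector. We write $\|\cdot\|$ for the Euclidean or spectral norm. The Gaussian width of a set is $w(\mathcal T)=\mathbb E\sup_{h\in\mathcal T}\langle g,h\rangle$ with $g\sim\mathcal N(0,I)$. The positive constants $c,C$ are absolute unless stated otherwise, and may change between occurrences.

## II. Preliminaries

### A. Notion of Recovery

Let $L=U\Sigma V^\top$ be the compact singular value decomposition. Denote the column and row spaces by $\mathcal U,\mathcal V$ and their projectors by $P_U,P_V$. Put
$$Q=I-P_U,\qquad\Phi=QD.$$
In the entry-wise case we produce iterates that converge geometrically to $(L,S)$ when $N=0$. In the column-wise case, as in [1], the goal is to find $\mathcal U$ and the outlier columns.

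### B. Condition on the Dictionary

An oracle that knows $\mathcal U$ can estimate $S_j$ by minimizing $\|Q(M_j-Dx)\|+\lambda\|x\|_1$. We measure how sharply it succeeds on noiseless data.

**Definition D.1.** For $\lambda>0$, the *oracle margin* $\omega$ is the largest number such that
$$\|\Phi h\|+\lambda\big(\|S_j+h\|_1-\|S_j\|_1\big)\ge\omega\|h\|\qquad\text{for all }j\text{ and all }h\in\mathbb R^d.\tag{3}$$

By Lemma 7, $\omega>0$ for some $\lambda$ exactly when $\ell_1$ minimization recovers every $S_j$ from $\Phi S_j$. To estimate $\omega$ we use, for $0\le\delta\le1$, the sets
$$\mathcal C_\delta=\big\{h:\ \|h\|=1,\ \ \|h_{\Omega^c}\|_1\le\|h_\Omega\|_1+\delta\sqrt k\ \text{ for some }|\Omega|=k\big\}.$$
The usual null space property of order $k$ says that $\ker\Phi$ misses $\mathcal C_0$.

### C. Relevant Convex Sets

**Definition D.2.** The cone $\mathcal Z_\rho$ consists of the matrices $Z=Z^{00}$ for which there is a positive semidefinite block matrix $(Z^{ij})_{i,j=0}^m$, with every block a symmetric $m\times m$ matrix, such that
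$$Z^{ii}=Z^{i0},\qquad Z^{ii}e_i=Ze_i\quad(1\le i\le m),\qquad\sum_{i=1}^mZ^{ii}\preceq\rho Z.\tag{4}$$
We set $\vartheta_\rho(P)=\max\{\langle P,Z\rangle:Z\in\mathcal Z_\rho,\ \operatorname{tr}Z\le1\}$.

If $h$ is $\rho$-sparse, then $hh^\top\in\mathcal Z_\rho$. To see this, take $Z^{ij}=z_iz_jhh^\top$, where $z_0=1$ and $(z_1,\dots,z_m)$ is the indicator of the support of $h$. Since $\mathcal Z_\rho$ is a convex cone,
$$E^\top E\in\mathcal Z_\rho\quad\text{whenever all rows of }E\text{ are }\rho\text{-sparse}.\tag{5}$$

For a parameter $\theta>0$, define
$$\mathcal K=\{P:\ 0\preceq P\preceq I_m,\ \operatorname{tr}P\le r,\ \vartheta_{2\rho}(P)\le\theta\},\qquad\varphi(B)=\max_{P\in\mathcal K}\langle B,P\rangle.$$

These objects have semidefinite descriptions of polynomial size. Indeed, every feasible semidefinite program with finite value has an exact, attained dual of polynomial size, in which the objective enters linearly [18]. Applying this once describes the epigraph of $\vartheta_{2\rho}$, and hence $\mathcal K$. Applying it again describes the epigraph of $\varphi$.

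### D. Incoherence Parameters

As in [1], let
$$\gamma_U=\max_i\frac{\|P_UD_i\|^2}{\|D_i\|^2},\qquad\gamma_V=\max_j\|P_Ve_j\|^2.$$
Our main parameter is the *leakage*
$$\kappa=\sup\big\{\|DEP^{1/2}\|_F:\ P\in\mathcal K,\ E\in\mathcal S_{2k,2\rho},\ \|E\|_F\le1\big\}.$$
It measures how much of a dictionary-sparse matrix a candidate row space can absorb. By (5), the matrices in this supremum satisfy
$$\|EP^{1/2}\|_F^2\le\theta,\qquad\text{and therefore}\qquad\kappa\le\|D\|\sqrt\theta.\tag{6}$$

## III. Main Results

### A. Recovery in the Entry-wise Case

Given an estimate $Y$ of $L$, consider the following program in the variables $X\in\mathbb R^{d\times m}$, $P$, $W$, $\Gamma\in\mathbb R^{n\times m}$, $\xi\in\mathbb R^m$ and $\zeta\in\mathbb R$.

**Program SDP$(Y)$.** Minimize $\zeta$ subject to

- **(C1)** $P\in\mathcal K$ and $\|M-DX-YP\|_F^2\le\zeta$;
- **(C2)** $0\preceq W\preceq I_n$ and $\varphi(Y^\top WY)\le\zeta$;
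- **(C3)** $\Gamma_j\Gamma_j^\top\preceq W$ and $\|D^\top\Gamma_j\|_\infty\le\lambda$ for all $j$;
- **(C4)** $\lambda\|X_j\|_1\le\langle\Gamma_j,M_j\rangle+\xi_j$ for all $j$, and $\|\xi\|^2\le\zeta$.

Here $P$ stands in for $P_V$, $W$ for $Q$, and $\Gamma_j$ for the oracle's dual certificate for column $j$. Constraint (C4) bounds the duality gap of each column. This is a semidefinite program of size polynomial in $n,d,m$. It is feasible and has compact sublevel sets, so its minimum is attained.

**Algorithm 1.** Start from $S^{(0)}=0$. For $t=0,1,\dots$:

1. Let $X$ be part of an optimal solution of SDP$(M-DS^{(t)})$.
2. Keep the $k$ entries of largest magnitude in each column of $X$.
3. Keep the $\rho$ entries of largest magnitude in each row of the result. This is $S^{(t+1)}$.

**Theorem 1.** *Let $M$ satisfy (1) with any dictionary $D$ and $S\in\mathcal S_{k,\rho}$. Suppose that*
$$\omega>0,\qquad\vartheta_{2\rho}(P_V)\le\theta,\qquad\kappa\le\omega/40.$$
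*Then, for all $t\ge0$,*
$$\|S^{(t)}-S\|_F\le2^{-t}\|S\|_F+\frac{40}{\omega}\|N\|_F.$$
*In particular, if $N=0$, then $(M-DS^{(t)},S^{(t)})$ converges geometrically to $(L,S)$.*

By (6), any instance that the oracle solves is also solved without the oracle once
$$\vartheta_{2\rho}(P_V)\le\Big(\frac{\omega}{40\|D\|}\Big)^2.$$

For example, let $D$ be thin with frame bounds $\alpha_\ell I\preceq D^\top D\preceq\alpha_uI$. Vectors in $\mathcal C_1$ have $\|h\|_1\le3\sqrt k$, so they satisfy $\|\Phi h\|\ge\sqrt{\alpha_\ell}-3\sqrt{k\alpha_u\gamma_U}$. By Lemmas 7(b) and 9(a), recovery therefore holds when
$$k\gamma_U+\rho\gamma_V\le c\,\alpha_\ell/\alpha_u.$$
This allows any frame bounds, whereas [1, Theorem 1] requires $\alpha_u/\alpha_\ell<1+1/\min(s_e,d)$.

Our main quantitative result concerns Gaussian dictionaries.

**Theorem 2.** *Let $D\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,1/n)$ entries, with $d$ arbitrary. Let $\mathcal U$ be any subspace chosen independently of $D$, and suppose that*
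$$r+k\log(ed/k)\le cn.\tag{7}$$
*Assume one of the following:*

- **(R1)** *$\rho\gamma_V\le c$;*
- **(R2)** *$\mathcal V$ is uniformly distributed, $r\le cm$, and $\rho\le cm\min\{1,\sqrt m/(r\log m)\}$.*

*Run Algorithm 1 with $\lambda=1/(4\sqrt k)$ and $\theta=10^{-7}$. Except with probability $Ce^{-cn}$, plus $Ce^{-cm}$ under (R2), we have*
$$\|S^{(t)}-S\|_F\le2^{-t}\|S\|_F+160\|N\|_F$$
*simultaneously for all $S\in\mathcal S_{k,\rho}$, all $N$ and all $t$.*

When $d=O(n)$, the small constant in (7) can be removed, at the price of smaller constants in the row conditions.

**Corollary 3.** *Fix $\epsilon\in(0,1)$. Theorem 2 remains true with (7) replaced by*
$$n-r\ge\epsilon(n+d),\qquad w(\mathcal C_0)\le(1-\epsilon)\sqrt{n-r},$$
*provided that $c$, $C$, $\theta$, $\lambda\sqrt k$ and the factor $160$ may depend on $\epsilon$.*

The second inequality is the condition that Gordon's theorem gives for the oracle itself.

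The next result shows what cannot be improved.

**Proposition 4.**

*(a) Suppose the columns of $D$ have norm at most $2$. If some estimator, even one that knows $L$, satisfies $\|\hat S-S\|_F\le C_0\|N\|_F$ for all $S\in\mathcal S_{k,\rho}$ and all $N$, then $k\log(ed/k)\le Cn\log(2+C_0)$.*

*(b) Suppose $\rho\ge m/2$. For every $L$ there are distinct $S,S'\in\mathcal S_{1,\rho}$ with $L+DS=L'+DS'$, where $L'$ has the same row space as $L$ and is arbitrarily close to it.*

*(c) Let $D$ be as in Theorem 2, with $d\ge2n$ and $k\le n$. Let $S$ equal $1$ on a fixed $k\times\rho$ block and $0$ elsewhere, and let $N=0$. If $k\rho r>Cnm$, then with probability at least $1-Ce^{-cn}$ there is no $L$ of rank $r$ and no $\lambda\ge0$ for which $(L,S)$ solves (2).*

Thus, at $k\asymp n/\log(ed/n)$ and $\rho\asymp m$, program (2) is limited to rank $O(\log(ed/n))$. Theorem 2 allows rank $c\min\{n,\sqrt m/\log m\}$.

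### B. Recovery in the Column-wise Case

Here a single program suffices. Let $V_{\mathcal I}$ consist of the rows of $V$ indexed by $\mathcal I$.

**Theorem 5.** *Let $M=L+DS$ with $D$ arbitrary. Suppose the non-zero columns of $S$ lie in a set $\mathcal I$ of size at most $s_c$, and that*
$$\vartheta_{s_c}(P_V)+\|V_{\mathcal I}\|^2<1.\tag{8}$$
*Then $Q=I-P_U$ is the unique solution of*
$$\max\ \operatorname{tr}W\quad\text{s.t.}\quad0\preceq W\preceq I,\quad M^\top WM\in\mathcal Z_{s_c}.\tag{9}$$

Since $\|V_{\mathcal I}\|^2\le\vartheta_{s_c}(P_V)$, Lemma 9 gives (8) whenever $s_c\gamma_V<1/2$. It also gives (8) with high probability under (R2) with $\rho=s_c$.

**Corollary 6.** *Under the hypotheses of Theorem 3 of [1], program (9) finds $\mathcal U$, and the outliers are the non-zero columns of $QM$. Under the hypotheses of Theorem 1 of [1], program (9) followed by*
$$\min\|x\|_1\quad\text{s.t.}\quad\Phi x=QM_j$$
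*recovers every column $S_j$.*

As in the proof in [1], the frame bounds in the entry-wise case are understood to apply to 2-sparse vectors.

## IV. Proof of Main Results

We use the following known facts. Facts (F1)–(F4) are standard [19], [20].

- **(F1)** If $f$ is $a$-Lipschitz and $g$ is standard Gaussian, then $\mathbb P\{f(g)>\mathbb Ef(g)+au\}\le e^{-u^2/2}$ for $u\ge0$.
- **(F2)** (Chevet, Gordon.) If $G\in\mathbb R^{p\times q}$ is standard Gaussian and $\mathcal T$ is a set of unit vectors, then $\mathbb E\sup_{\mathcal T}\|Gh\|\le\sqrt p+w(\mathcal T)$ and $\mathbb E\inf_{\mathcal T}\|Gh\|\ge\sqrt{p-1}-w(\mathcal T)$.
- **(F3)** (Sudakov–Fernique.) If the increments of one centered Gaussian process are at most those of another in $L^2$, then so is its expected supremum.
- **(F4)** The set $\{h\in\mathbb R^d:\|h\|\le1,\ \|h\|_1\le3\sqrt k\}$ has width $w_k\le C\sqrt{k\log(ed/k)}$.
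- **(F5)** (Araki–Yamagami [16].) With $|F|=(F^\top F)^{1/2}$, we have $\big\||F|-|F'|\big\|_F\le\sqrt2\,\|F-F'\|_F$.
- **(F6)** ([21, Theorem 5.1].) Independent positive semidefinite $p\times p$ random matrices $\Theta_i$ satisfy
$$\mathbb E\Big\|\sum_i\Theta_i\Big\|\le2\Big\|\sum_i\mathbb E\Theta_i\Big\|+C\log(2p)\,\mathbb E\max_i\|\Theta_i\|.$$

### A. Proof of Theorem 1

Fix $t$ and put
$$E=S-S^{(t)},\qquad Y=M-DS^{(t)}=L+DE+N,\qquad\eta=\kappa\|E\|_F+\|N\|_F.$$
Then $E\in\mathcal S_{2k,2\rho}$, and $P_V\in\mathcal K$ by hypothesis.

For $P\in\mathcal K$, define $R(P)=N(I-P)-DEP$. Since $0\preceq P\preceq I$,
$$M-DS-YP=L(I-P)+R(P),\qquad\|R(P)\|_F\le\eta.\tag{10}$$

**The optimal value is at most $\eta^2$.** We exhibit a feasible point with $X=S$, $P=P_V$, $W=Q$ and $\zeta=\eta^2$.

Constraint (C1) follows from (10), because $L(I-P_V)=0$. For (C2), every $P'\in\mathcal K$ satisfies
$$\langle Y^\top QY,P'\rangle=\|Q(DE+N)P'^{1/2}\|_F^2\le\eta^2.$$

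By (3), the convex function $h\mapsto\|\Phi h\|+\lambda\|S_j+h\|_1$ is minimized at $0$. Hence there is a vector $y$ with $\|y\|\le1$ and $\Phi^\top y\in\lambda\,\partial\|S_j\|_1$. Set $\Gamma_j=Qy$. Then
$$\Gamma_j\Gamma_j^\top\preceq Q,\qquad\|D^\top\Gamma_j\|_\infty\le\lambda,\qquad\langle\Gamma_j,M_j\rangle=\lambda\|S_j\|_1+\langle\Gamma_j,N_j\rangle.$$
This gives (C3), and it gives (C4) with $\xi_j=\|N_j\|$.

**Every feasible point with $\zeta\le\eta^2$ is close to $S$.** Take such a point and let $\Delta=X-S$. Multiplying (10) by $Q$ gives
$$Q(M-DX-YP)=-\Phi\Delta+QR(P).$$
By (C1), it follows that
$$\|\Phi\Delta\|_F\le2\eta.\tag{11}$$

Next, (10) at $P_V$ reads $M-DS=YP_V+R(P_V)$. By (C2),
$$\|W^{1/2}YP_V\|_F^2=\langle Y^\top WY,P_V\rangle\le\eta^2.$$
Since $W\preceq I$, we obtain
$$\|W^{1/2}(M-DS)\|_F\le2\eta.\tag{12}$$

By (C3), $\langle\Gamma_j,DS_j\rangle\le\lambda\|S_j\|_1$. Using (C4) and then $\Gamma_j\Gamma_j^\top\preceq W$,
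$$\lambda\big(\|X_j\|_1-\|S_j\|_1\big)\le\langle\Gamma_j,M_j-DS_j\rangle+\xi_j\le\|W^{1/2}(M_j-DS_j)\|+|\xi_j|.$$
Substituting this in (3) with $h=\Delta_j$ yields
$$\omega\|\Delta_j\|\le\|\Phi\Delta_j\|+\|W^{1/2}(M_j-DS_j)\|+|\xi_j|.$$
Take the $\ell_2$ norm over $j$. By (11), (12) and (C4), we get $\omega\|\Delta\|_F\le5\eta$.

**Contraction.** Each thresholding step replaces a matrix by a nearest point in a set containing $S$. It therefore at most doubles the distance to $S$. The second step preserves column sparsity, so $S^{(t+1)}\in\mathcal S_{k,\rho}$ and
$$\|S^{(t+1)}-S\|_F\le\frac{20\eta}{\omega}\le\frac12\|S^{(t)}-S\|_F+\frac{20}{\omega}\|N\|_F.$$
The theorem follows by induction. ∎

The same argument applies to feasible points whose objective is within $\varepsilon^2$ of the optimum, with $\|N\|_F$ replaced by $\|N\|_F+\varepsilon$.

### B. Proof of Theorem 2 and Corollary 3

We verify the hypotheses of Theorem 1 through three lemmas, proved in Appendix A. The first concerns the margin.

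**Lemma 7.** *(a) We have $\omega>0$ for some $\lambda>0$ if and only if each $S_j$ is the unique minimizer of $\|x\|_1$ subject to $\Phi x=\Phi S_j$.*

*(b) If $\|\Phi h\|\ge\sigma>0$ on $\mathcal C_\delta$ and $\lambda=\sigma/(2\sqrt k)$, then $\omega\ge\delta\sigma/2$ for every $S\in\mathcal S_{k,\rho}$.*

*(c) $w(\mathcal C_\delta)\le(1+2\delta)\,w(\mathcal C_0)$.*

The second replaces the factor $\|D\|$ in (6) by a constant.

**Lemma 8.** *If $D$ has independent $\mathcal N(0,1/n)$ entries, then with probability at least $1-e^{-n/2}$,*
$$\kappa\le8\sqrt\theta+6\,\frac{w_k+\sqrt r}{\sqrt n}.$$

The third concerns the row space.

**Lemma 9.** *(a) For every $\mathcal V$ and $\rho$, we have $\vartheta_\rho(P_V)\le\rho\gamma_V$.*

*(b) For every $\theta\in(0,1]$ there is $c=c(\theta)>0$ such that, under (R2), $\vartheta_{2\rho}(P_V)\le\theta$ with probability at least $1-2e^{-cm}$.*

Condition on $\mathcal U$. By rotation invariance, $\|\Phi h\|=\|G_0h\|/\sqrt n$ for a standard Gaussian matrix $G_0$ with $p=n-r$ rows.

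We first prove Theorem 2. Since $w(\mathcal C_1)\le w_k$, facts (F1), (F2), (F4) and condition (7) give
$$\inf_{h\in\mathcal C_1}\|G_0h\|\ge\sqrt{p-1}-w_k-\sqrt n/4\ge\sqrt n/2,$$
except with probability $e^{-n/32}$. Lemma 7(b) with $\sigma=1/2$ and $\delta=1$ gives $\omega\ge1/4$.

Since $8\sqrt\theta<1/320$, Lemma 8 and (7) give $\kappa\le1/160$ when $c$ is small enough. Lemma 9 gives $\vartheta_{2\rho}(P_V)\le\theta$ under either (R1) or (R2). None of these events depends on $S$ or $N$. Theorem 1 now proves Theorem 2.

For Corollary 3, take $\delta=\epsilon/4$. Lemma 7(c) gives $w(\mathcal C_\delta)\le(1-\epsilon/2)\sqrt p$. We may assume $p\ge8/\epsilon$, since otherwise $n$ is bounded in terms of $\epsilon$ and the claim is trivial for large $C$.

By (F1) and (F2), $\inf_{\mathcal C_\delta}\|G_0h\|\ge\epsilon\sqrt p/4$ except with probability $e^{-\epsilon^2p/128}$. As $p\ge\epsilon n$, we may take $\sigma=\epsilon^{3/2}/4$, which gives $\omega\ge\epsilon^{5/2}/32$.

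Also $\|D\|\le2+\epsilon^{-1/2}$ except with probability $e^{-n/2}$. By (6), a sufficiently small $\theta=\theta(\epsilon)$ gives $\kappa\le\omega/40$. Lemma 9 and Theorem 1 complete the proof. ∎

### C. Proof of Theorem 5

The rows of $QM=QDS$ are supported on $\mathcal I$. By (5), $W=Q$ is feasible for (9).

Let $W$ be any feasible point, and let $J$ be the diagonal projector onto the coordinates outside $\mathcal I$. Replacing every block $Z^{ij}$ by $JZ^{ij}J$ preserves the conditions of Definition D.2. Since $MJ=LJ$, we get
$$Z:=JM^\top WMJ=JVBV^\top J\in\mathcal Z_{s_c},\qquad B:=\Sigma U^\top WU\Sigma\succeq0.$$

Put $O=V^\top JV$. By (8), $O\succeq(1-\|V_{\mathcal I}\|^2)I\succ0$. We have $\operatorname{tr}Z=\langle B,O\rangle$, and hence
$$\vartheta_{s_c}(P_V)\,\langle B,O\rangle\ \ge\ \langle P_V,Z\rangle=\langle B,O^2\rangle\ \ge\ (1-\|V_{\mathcal I}\|^2)\,\langle B,O\rangle.$$
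Condition (8) forces $\langle B,O\rangle=0$. Thus $B=0$, and so $WU=0$. It follows that $W=QWQ\preceq Q$, and the traces agree only if $W=Q$. ∎

## V. Discussion

For Gaussian dictionaries and sufficiently many columns, an unknown background of rank up to $cn$ with a random row space costs only a constant factor in worst-case sparsity, compared with having no background. This holds however overcomplete the dictionary is. It requires a different method from (2), as Proposition 4(c) shows.

Our constants are not optimized. The semidefinite programs are much larger than (2), and we have not tested them numerically.

When $r\gg\sqrt m$, the row fraction in (R2) decays. Finding a sparse vector planted in a random subspace is conjectured to be hard beyond the same scale, up to logarithms [22]. We do not prove a computational lower bound for our problem. Finally, an analogue of Lemma 8 for structured dictionaries would extend Theorem 2 to them.

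## Appendix: Proofs of Intermediate Results

### A. Proofs for the Entry-wise Case

**Proof of Lemma 7.** (a) If $\omega>0$, restricting (3) to $h\in\ker\Phi$ gives uniqueness.

Conversely, assume uniqueness. The $\ell_1$ norm is piecewise linear, so its directional derivative at $S_j$ is positive along each non-zero $u\in\ker\Phi$. By compactness and convexity, there is $a>0$ with
$$\|S_j+u\|_1-\|S_j\|_1\ge a\|u\|\qquad\text{for all }j\text{ and all }u\in\ker\Phi.$$
Choose $\sigma>0$ with $\|\Phi v\|\ge\sigma\|v\|$ for $v\perp\ker\Phi$. For $h=u+v$, the left side of (3) is at least $(\sigma-\lambda\sqrt d)\|v\|+\lambda a\|u\|$. Any $\lambda<\sigma/\sqrt d$ therefore gives $\omega>0$.

(b) Let $\Omega$ have size $k$ and contain the support of $S_j$. The left side of (3) is at least
$$\|\Phi h\|+\lambda\big(\|h_{\Omega^c}\|_1-\|h_\Omega\|_1\big).$$
This expression is homogeneous, so assume $\|h\|=1$. If $h\in\mathcal C_\delta$, it is at least $\sigma-\lambda\sqrt k=\sigma/2$. Otherwise it is at least $\lambda\delta\sqrt k=\delta\sigma/2$.

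(c) Take $h\in\mathcal C_\delta$ with its set $\Omega$. Let $u$ be supported on $\Omega$, with entries $\pm1/\sqrt k$ matching the signs of $h$. Then $-u\in\mathcal C_0$, and $h+\delta u$ is a non-negative multiple of an element of $\mathcal C_0$ with norm at most $1+\delta$. Write $h=(h+\delta u)+\delta(-u)$ and take widths. ∎

**Proof of Lemma 8.** Let $G=\sqrt n\,D$. Let $\mathcal F\subset\mathbb R^{d\times r}$ be the convex hull of the matrices $hv^\top$, where $h$ is a $2k$-sparse unit vector and $v$ is a unit vector. This set is symmetric and contains $0$. Define
$$\chi=\sup\big\{\|GF\|_*:\ F\in\mathcal F,\ \|F\|_*\le\sqrt\theta\big\}=\sup_{F,O}\ \langle G,OF^\top\rangle,$$
where $F$ ranges over the same set and $O\in\mathbb R^{n\times r}$ satisfies $\|O\|\le1$.

*Step 1: bounding $\chi$.* We have $\|(O-O')F^\top\|_F=\|(O-O')|F|\,\|_F$ and
$$(O-O')|F|=\big(O|F|-O'|F'|\big)+O'\big(|F'|-|F|\big).$$
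Together with (F5), these give
$$\begin{aligned}\|OF^\top-O'F'^\top\|_F&\le\|(O-O')F^\top\|_F+\|F-F'\|_F\\&\le\big\|O|F|-O'|F'|\big\|_F+(1+\sqrt2)\|F-F'\|_F.\end{aligned}$$
The square of the last expression is at most $4\big\|O|F|-O'|F'|\big\|_F^2+16\|F-F'\|_F^2$.

Let $H\in\mathbb R^{n\times r}$ and $H'\in\mathbb R^{d\times r}$ be independent standard Gaussian matrices. By (F3), then (F2) and $r\le n$,
$$\begin{aligned}\mathbb E\chi&\le\mathbb E\sup_{F,O}\big(2\langle H,O|F|\rangle+4\langle H',F\rangle\big)\\&\le2\sqrt\theta\,\mathbb E\|H\|+4\,\mathbb E\sup_h\|H'^\top h\|\\&\le4\sqrt{\theta n}+4(w_k+\sqrt r).\end{aligned}$$
Since $\|OF^\top\|_F\le\|F\|_*\le\sqrt\theta$, the function $\chi$ is $\sqrt\theta$-Lipschitz in $G$. By (F1), with probability at least $1-e^{-n/2}$,
$$\chi\le5\sqrt{\theta n}+4(w_k+\sqrt r).\tag{13}$$
Moreover, scaling $F$ toward $0$ shows that
$$\|GF\|_*^2\le\chi^2\big(1+\|F\|_*^2/\theta\big)\qquad\text{for every }F\in\mathcal F.\tag{14}$$

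*Step 2: projectors.* Let $E\in\mathcal S_{2k,2\rho}$ with $\|E\|_F\le1$. Let $BB^\top$ be an orthogonal projector of rank at most $r$, where $B\in\mathbb R^{m\times r}$ has rows $b_j^\top$.

Choose $A\in\mathbb R^{n\times r}$ with $\|A\|_F=1$ and $\|GEB\|_F=\langle GEB,A\rangle$. Write $A=O|A|$ with $\|O\|\le1$, and set
$$F=EB|A|=\sum_jE_j\,(|A|b_j)^\top.$$
By Cauchy–Schwarz,
$$\sum_j\|E_j\|\,\big\||A|b_j\big\|\le\|E\|_F\,\big\|B|A|\big\|_F\le1,$$
so $F\in\mathcal F$. Also $\|F\|_*\le\|EB\|_F$, and $\|GEB\|_F=\langle GF,O\rangle\le\|GF\|_*$. By (14), the projector $P=BB^\top$ satisfies
$$\langle E^\top G^\top GE,P\rangle\le\chi^2\big(1+\langle E^\top E,P\rangle/\theta\big).\tag{15}$$

*Step 3: general $P$.* Inequality (15) is affine in $P$, and every $P\in\mathcal K$ is a convex combination of projectors of rank at most $r$. So (15) holds on $\mathcal K$, where its right side is at most $2\chi^2$ by (6). Hence $\kappa\le\sqrt2\,\chi/\sqrt n$, and (13) completes the proof. ∎

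Lemma 9 rests on two further lemmas. In their statements and proofs, subscripts on capital letters label matrices rather than columns. For $G\in\mathbb R^{m\times r}$ with rows $g_i^\top$, put
$$b=\max_i\|g_i\|^2,\qquad A_i=g_ig_i^\top-I.$$
Note that $A_i^2\preceq b\,g_ig_i^\top+I$. Let $T(G)$ be the symmetric block matrix with zero diagonal blocks whose $(i,j)$ block is $A_jA_i$ for $i\ne j$. The order of the two factors matters.

**Lemma 10.** *For every $G$ and $\rho$,*
$$\vartheta_\rho(GG^\top)\le\min\Big\{\rho b,\ \ 2\rho+b+\sqrt{\rho\,(1+\|T(G)\|)}\Big\}.$$

*Proof.* Take $Z\in\mathcal Z_\rho$ with $\operatorname{tr}Z\le1$. Factor its block matrix as $Z^{ij}=H_iH_j^\top$, and set $B_i=G^\top H_i$. With sums over $1\le i\le m$, define
$$\tau=\|B_0\|_F^2=\langle GG^\top,Z\rangle,\qquad p=\sum_i\|B_i\|_F^2,\qquad q=\sum_i\|B_i^\top g_i\|^2.$$
We may assume $\tau>0$. By (4), $p\le\rho\tau$ and $Ze_i=H_iH_0^\top e_i$. Therefore
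$$\tau=\sum_ig_i^\top G^\top Ze_i=\sum_i\langle B_i^\top g_i,H_0^\top e_i\rangle\le\sqrt q.$$
Thus $\tau\le q/\tau$. Since $q\le bp\le b\rho\tau$, the first bound follows.

For the second bound, let $\Psi=\sum_iA_iB_i$. By (4), $B_iB_0^\top=B_iB_i^\top$, so $\langle B_0,\Psi\rangle=q-p$. Each $B_jB_i^\top$ is symmetric, and hence
$$\operatorname{tr}(B_i^\top A_iA_jB_j)=\operatorname{tr}(B_i^\top A_jA_iB_j).$$
The terms with $i\ne j$ in $\|\Psi\|_F^2$ therefore sum to at most $\|T(G)\|\,p$. The terms with $i=j$ sum to at most $bq+p$. By Cauchy–Schwarz,
$$(q-p)^2\le\tau\big(bq+(1+\|T(G)\|)\,p\big).$$
Using $p\le\rho\tau$, we obtain
$$(q/\tau)^2\le(2\rho+b)(q/\tau)+\rho\,(1+\|T(G)\|).$$
Solving this quadratic inequality and using $\tau\le q/\tau$ gives the second bound. ∎

**Lemma 11.** *If $G$ is standard Gaussian, $m\ge2$ and $\log m\le r\le m$, then*
$$\mathbb E\|T(G)\|\le C(m+r\sqrt m\log m).$$

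*Proof.* Write $\bar T=\mathbb E\|T(G)\|$. Let $G'$ be an independent copy of $G$, and let $T'$ have blocks $A'_jA_i$ for all $i,j$.

Choose a uniformly random subset of $\{1,\dots,m\}$. Keep only the blocks of $T(G)$ whose row index is in the subset and whose column index is not. The average of this matrix over subsets is $T(G)/4$. For a fixed subset, it is distributed as the corresponding submatrix of $T'$. Hence
$$\bar T\le4\,\mathbb E\|T'\|.\tag{16}$$

Let $R_i=[A'_1A_i,\dots,A'_mA_i]$ be the $i$-th block row of $T'$. Given $G'$, the matrix $T'^\top T'=\sum_iR_i^\top R_i$ is a sum of independent positive semidefinite matrices. We estimate the two quantities in (F6).

*The mean.* For any fixed matrix $K$, the Gaussian fourth moment formula gives $\mathbb E[A_iKA_i]=\operatorname{tr}(K)I+K^\top$. So the $(j,l)$ block of $\mathbb E[R_i^\top R_i\mid G']$ is
$$\Lambda_{jl}I+A'_lA'_j,\qquad\Lambda_{jl}:=\operatorname{tr}(A'_jA'_l).$$
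Since $\|A_j'\|^2\le\Lambda_{jj}\le\|\Lambda\|$, it follows that
$$\big\|\mathbb E[R_i^\top R_i\mid G']\big\|\le2\|\Lambda\|+\|T(G')\|.$$

From here on, let $b$ be the largest squared row norm of $G$ and $G'$. Because $r\ge\log m$, each fixed $L^s$ norm of $b$ is $O(r)$. The matrix $\Lambda$ is the Gram matrix of the independent vectors $\operatorname{vec}(A'_j)$. Each has second moment matrix of norm $2$, and squared length at most $b^2+r$. By (F6),
$$\mathbb E\|\Lambda\|\le C(m+r^2\log m).$$

*The maximum.* Let $a=\max_{i,j}\langle g_i,g'_j\rangle^2/\|g_i\|^2$, a maximum of $m^2$ squared standard normal variables. For a unit vector $x$,
$$\begin{aligned}x^\top R_iR_i^\top x=\sum_jx^\top A'_jA_i^2A'_jx&\le b\sum_j(g_i^\top A'_jx)^2+\sum_jx^\top A_j'^2x\\&\le2ab^2\|G'\|^2+2mb^2+b\|G'\|^2+m.\end{aligned}$$
The last step uses $g_i^\top A'_jx=\langle g_i,g'_j\rangle\langle g'_j,x\rangle-\langle g_i,x\rangle$. Each fixed $L^s$ norm of $a$ is $O(\log m)$, and that of $\|G'\|^2$ is $O(m)$. Hölder's inequality gives
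$$\mathbb E\max_i\|R_i\|^2\le Cmr^2\log m.$$

Apply (F6) conditionally on $G'$, take expectations, and use (16). This gives
$$\bar T^2\le C\big(m\bar T+m^2+mr^2\log^2m\big).$$
Since $\bar T$ is finite, the lemma follows. ∎

**Proof of Lemma 9.** Part (a) is the first bound of Lemma 10 with $G=V$.

For (b), realize $\mathcal V$ as the range of a standard Gaussian matrix $G\in\mathbb R^{m\times r}$. Define
$$f(G)=\vartheta_{2\rho}(GG^\top)^{1/2}=\max\big\{\|Z^{1/2}G\|_F:\ Z\in\mathcal Z_{2\rho},\ \operatorname{tr}Z\le1\big\}.$$
This function is 1-Lipschitz, and it does not decrease when columns are appended to $G$.

Apply Lemmas 10 and 11 with $\max(r,\lceil\log m\rceil)$ columns. Using $1\le\rho\le m$ and $\log^2m\le C\sqrt m$, we get
$$\mathbb Ef^2\le C\Big(r+\sqrt{\rho\,(m+r\sqrt m\log m)}\Big)\le C\sqrt c\,m,$$
where $c$ is the constant in (R2).

For small $c$, this gives $\mathbb Ef\le\sqrt{\theta m}/4$. By (F1), $f^2\le\theta m/4$ except with probability $e^{-\theta m/32}$. By (F1) and (F2), $\sigma_{\min}(G)\ge\sqrt m/2$ except with probability $e^{-m/32}$. On both events $P_V\preceq4GG^\top/m$, and so $\vartheta_{2\rho}(P_V)\le\theta$. ∎

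**Proof of Proposition 4.** (a) Let $x,x'$ be $k$-sparse. The data generated by $S=xe_1^\top$ without noise are also generated by $x'e_1^\top$ with noise $D(x-x')e_1^\top$. Hence
$$\|x-x'\|\le C_0\|D(x-x')\|.$$
In particular $k\le n$, which settles the case $d\le4k$.

Otherwise, by [20, Lemma 10.12], there are at least $(d/4k)^{k/2}$ supports of size $k$ whose pairwise intersections have size below $k/2$. On each support, choose a vector $x$ with entries $\pm1/\sqrt k$ and $\|Dx\|\le2$. Averaging over signs shows that one exists.

These vectors are 1-separated, so their images are $1/C_0$-separated in a ball of radius $2$. Comparing volumes gives $(d/4k)^{k/2}\le(1+4C_0)^n$. Together with $k\le n$, this proves (a).

(b) Write a non-zero $v\in\mathcal V$ as $v'-v''$, where $v'$ and $v''$ each have at most $\lceil m/2\rceil$ non-zeros. For small $\varepsilon>0$, take
$$S=\varepsilon e_1v'^\top,\qquad S'=\varepsilon e_1v''^\top,\qquad L'=L+\varepsilon D_1v^\top.$$

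(c) If $(L,S)$ solves (2), there is $\Gamma\in\partial\|L\|_*$ with $D^\top\Gamma\in\lambda\,\partial\|S\|_1$. Then $\|\Gamma\|\le1$ and $\|\Gamma\|_F^2\ge r$. Let $D_\Omega$ consist of the $k$ atoms used by the block. We have
$$r\,\sigma_n(D)^2\le\|D^\top\Gamma\|_F^2\le\lambda^2dm,\qquad\lambda\sqrt{k\rho}\le\|D_\Omega^\top\Gamma\|\le\|D_\Omega\|.$$
By (F1) and (F2), $\sigma_n(D)^2\ge cd/n$ and $\|D_\Omega\|\le3$ with probability at least $1-Ce^{-cn}$. Eliminating $\lambda$ gives $k\rho r\le Cnm$. ∎

### B. Proofs for the Column-wise Case

**Proof of Corollary 6.** We use the parameters $\mu,\beta_U,\alpha_\ell,\alpha_u$ of [1].

*Column-wise hypotheses.* In this case $\mu<1$ is the supremum of $\|\mathcal P_{\mathcal L}(Z)\|_F/\|Z\|_F$ over non-zero $Z=DH$ with $H$ supported on the columns $\mathcal I$, where
$$\mathcal P_{\mathcal L}(Z)=P_UZ+ZP_V-P_UZP_V.$$
Take $Z=yv^\top$, with $y$ in the range of $D$ and $v$ supported on $\mathcal I$. This shows that $\|V_{\mathcal I}\|\le\mu$ and $\|P_Uy\|\le\mu\|y\|$.

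Consequently $\beta_U=\max_y\|Qy\|^2/\|y\|^2\ge1-\mu^2$. The sparsity hypothesis of [1, Theorem 3] then gives
$$s_c\gamma_V<\frac{\alpha_\ell(1-\mu)^2}{\alpha_u\beta_U}\le\frac{1-\mu}{1+\mu}\le1-\mu^2.$$
The first inequality is strict because the lower endpoint for the regularization parameter in [1] must be finite. By Lemma 9(a), condition (8) holds. Finally, $\mu<1$ and the frame property imply that $QDS_j\ne0$ whenever $S_j\ne0$.

*Entry-wise hypotheses.* Put $\beta=(\alpha_u-\alpha_\ell)/2+\alpha_u\gamma_U$, and let $k=\min(s_e,d)$ in the thin case. The requirement $0\le C_e<1$ in [1, Theorem 1], with $s_e\le m$, reads
$$\beta(k+s_e\gamma_V)+\alpha_us_e\gamma_V<\tfrac12\alpha_\ell(1-\mu)^2.$$
It implies $s_e\gamma_V<1/2$, so Theorem 5 applies with $s_c=s_e$. It also implies $k\beta<\alpha_\ell/2$.

By polarization, $|\langle D_i,D_j\rangle|\le(\alpha_u-\alpha_\ell)/2$ for $i\ne j$. Also $|\langle P_UD_i,P_UD_j\rangle|\le\alpha_u\gamma_U$ for all $i,j$. So the off-diagonal entries of $\Phi^\top\Phi$ have magnitude at most $\beta$, and its diagonal entries are at least $\alpha_\ell-\beta$.

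For $u\in\ker\Phi$, the $i$-th equation of $\Phi^\top\Phi u=0$ therefore gives $\alpha_\ell|u_i|\le\beta\|u\|_1$. Hence $\|u_\Omega\|_1<\|u\|_1/2$ whenever $u\ne0$ and $|\Omega|\le k$. This is the null space property, so each $S_j$ is the unique $\ell_1$ minimizer. ∎
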